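# The Locality of Optimal Detecting Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary matrix $A$ is $(n,d)$-*detecting* if every $x\in\{0,\dots,d-1\}^n$ is determined by the test outcomes $Ax$. Such matrices solve the coin weighing problem and serve as outer matrices in concatenated designs for quantitative group testing. For $d=2$ the optimal number of tests is $(2+o(1))n/\log n$, and the classical decoders combine polynomially many outcomes to obtain a typical entry of $x$. We ask how many outcomes must be read to learn one prescribed entry.

With an asymptotically optimal number of tests, the answer for $d=2$ is $\Theta(\log\log n/\log\log\log n)$. Our decoder reads a fixed set of outcomes for each entry and never errs, while our lower bound also covers error-free decoders that read adaptively. We also determine the trade-off: for large $r$ and $n$, reading $r$ outcomes per coin allows $\min\{r^{\Theta(r)},(\frac12+o(1))\log n\}$ coins per test. For alphabets with $\log d=o(\log n/\log\log n)$, the best locality of an asymptotically optimal matrix is $\Theta(\lambda/\log\lambda)$, where $\lambda=\log(d\log n)$.

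**Keywords:** Quantitative group testing, Coin weighing, Detecting matrices, Local decoding

## 1. Introduction

In quantitative group testing (QGT), a test reveals the sum of the entries of an unknown vector over a chosen pool. When the vector is an arbitrary element of $\{0,\dots,d-1\}^n$, a non-adaptive design that identifies it is called a detecting matrix. For $d=2$, the lower bound of Erdős and Rényi (1963) and the constructions of Lindström (1964, 1965) and Cantor and Mills (1966) show that $(2+o(1))n/\log n$ tests are necessary and sufficient. Bshouty (2009) gave an efficiently decodable construction for general alphabets. Jiang and Polyanskii (2019) extended Lindström's method to resolving sets in powers of graphs.

Soleymani and Javidi (2024) use detecting matrices for sparse QGT. They split the items into blocks and choose a matrix $B$ that identifies the defectives in one block. They then replace the block-diagonal design $I\otimes B$ by $A\otimes B$, where $A$ is a detecting matrix. This saves tests, but a block no longer has outcomes of its own, and their decoder works through all blocks together. We ask whether this loss is necessary:

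*If a detecting matrix has an asymptotically optimal number of rows, how many entries of $Ax$ are needed to determine one entry of $x$?*

We call this number the *locality*. The decoders of Lindström and Bshouty extract a typical entry from a Möbius or Fourier coefficient involving at least $n^{1/2-o(1)}$ outcomes, after subtracting entries found earlier. One can enforce locality $r$ by weighing the coins in separate groups with $r$ tests each. This handles only $(\frac12+o(1))\log r$ coins per test, so it is asymptotically optimal only for $r=n^{1-o(1)}$. We show that the correct dependence is $r^{\Theta(r)}$. Our results are the following.

- **Construction.** Suppose that $\log d=o(\log n/\log\log n)$, and let $\lambda=\log(d\log n)$. There is an $(n,d)$-detecting matrix with $(2+o(1))n\log d/\log n$ rows and locality $O(\lambda/\log\lambda)$ (Theorem 11).
- **Lower bound.** An $(n,d)$-detecting matrix with $m<n$ rows and locality $r\ge2$ satisfies $dn/m\le(4r)^{2r}$, even if the outcomes are read adaptively (Theorem 6). Thus the locality above is optimal up to a constant factor.
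- **Trade-off.** For $d=2$ and large $r$ and $n$, the largest number of coins per test at locality $r$ is $\min\{r^{\Theta(r)},(\frac12+o(1))\log n\}$ (Corollary 12).

The closest earlier study of local recovery that we know is in source coding (Makhdoumi et al., 2013; Mazumdar et al., 2015). In particular, Makhdoumi et al. show that an $\mathbb F_2$-linear encoder with bounded locality and vanishing block error cannot compress a Bernoulli source. Our encoder is linear over $\mathbb Z$, so one outcome can be reused modulo many primes. Both of our bounds come from this reuse. We are not aware of earlier work on the optimal locality of detecting matrices.

Section 2 defines locality and gives a concatenation step. Section 3 proves the lower bound through the lattice generated by the columns. Section 4 builds the matrices, and Section 5 concludes.

## 2. Problem Setting and a Modular Concatenation

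### 2.1. Notation

Logarithms are in base $2$. We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\pi(P)$ for the number of primes up to $P$. Floors and congruences apply entrywise, and $z\bmod Q$ has entries in $\{0,\dots,Q-1\}$. The restrictions of a matrix $A$ and a column $a$ to a set $R$ of rows are $A_R$ and $a|_R$. A *test* is a binary row, and a *weighted test* is an integer row. Throughout, $d\ge2$.

### 2.2. Problem Setting

**Definition 1** *Let $A\in\{0,1\}^{m\times n}$ and $x\in\{0,\dots,d-1\}^n$. A set $R$ of rows certifies $x_i$ if every $x'\in\{0,\dots,d-1\}^n$ with $A_Rx'=A_Rx$ has $x_i'=x_i$.*

*The matrix $A$ is an $r$-local $(n,d)$-detecting matrix if, for every $i$, one set of at most $r$ rows certifies $x_i$ for all $x$. It is weakly $r$-local if this set is allowed to depend on $x$.*

If an error-free decoder finds any requested entry by reading at most $r$ outcomes adaptively, then the matrix is weakly $r$-local.

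For uniformly random $x$, an outcome is an integer variable of variance at most $nd^2$. Its entropy is therefore at most $\frac12\log n+\log d+O(1)$. This gives the classical bound

$$m\ge(2-o(1))\frac{n\log d}{\log n}\tag{1}$$

for every detecting matrix with $\log d=o(\log n)$.

### 2.3. Modular Concatenation

We begin with an example, which is not needed in the proofs. Let $Q$ be the product of the primes up to $P$. Take a regular graph of girth greater than $Q$ and very large degree, and orient its edges. There is one coin for each pair $(e,p_0)$ of an edge and a prime $p_0\le P$.

For this coin, let $0\le w<Q$ be $1$ modulo $p_0$ and $0$ modulo the other primes. Delete $e$, and label each vertex at distance $j$ from the head of $e$ by $\max(0,w-j)$. The labels differ by $w$ across $e$, and by $0$ or $\pm1$ across every other edge. Two tests per edge record these small differences, with zero recorded at $e$. Tests at the vertices record the binary digits of the labels modulo each prime.

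Modulo $p$, the records at an edge $f$ and its endpoints are consistent for every coin except $(f,p)$. That coin is therefore determined by at most $2+2\lceil\log P\rceil$ outcomes. The vertex tests are negligible in number, so there are about $\pi(P)/2$ coins per test. This is already exponential in the locality, but the graph is far too large to meet (1). The next definition isolates the property that was used.

**Definition 2** *A binary $b\times(b/D)$ matrix $G$ is $(\sigma,D,W)$-spreading if each row has $\sigma$ ones and, for each $i\in[b]$, there is a rational vector $\zeta^i$ with $\|e_i-G\zeta^i\|_\infty\le1/W$.*

For such a matrix and every integer $0\le a<W$,

$$ae_i-G\lfloor a\zeta^i\rfloor\in\{0,\dots,\sigma\}^b.\tag{2}$$

Indeed, this integer vector is the sum of $a(e_i-G\zeta^i)$, with entries in $(-1,1)$, and $G(a\zeta^i-\lfloor a\zeta^i\rfloor)$, with entries in $[0,\sigma)$.

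**Definition 3** *Fix a finite set $\mathcal P$ of primes and a positive integer $S$. A $(b,\mu,\epsilon,\rho)$-scheme consists of binary $b\times\mu b$ matrices $U_p$, for $p\in\mathcal P$, and a binary $b\times\epsilon b$ matrix $L$, with the following properties. Each row of each $[U_p\mid L]$ has at most $\rho$ ones. For all $i\in[b]$ and $w\in\mathbb Z$, there are $y\in\{0,\dots,S\}^{\mu b}$ and $z\in\mathbb Z^{\epsilon b}$ such that*

$$U_py+Lz\equiv we_i\pmod p\qquad\text{for all }p\in\mathcal P.\tag{3}$$

A scheme replaces $b$ weighted tests on disjoint pools by $\mu b$ tests with small weights and $\epsilon b$ tests with arbitrary weights. Taking $L=(1)$ and $z=w$ gives a trivial $(1,0,1,1)$-scheme. The next theorem reduces $\epsilon$. As in Theorem 4 of Soleymani and Javidi (2024), we treat a Kronecker product as a two-sided matrix multiplication.

**Theorem 4** *Suppose that a $(b,\mu,\epsilon,\rho)$-scheme exists, and that $\mathcal P$ is partitioned into $c$ possibly empty classes, each with product at most $W$. Let $G$ be $(\sigma,D,W)$-spreading, with $b'$ rows and $\sigma\le S$. Then there is a scheme with parameters*

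$$\bigl(bb',\ \mu+c\epsilon,\ \epsilon/D,\ (\sigma+1)\rho\bigr).$$

**Proof:** Index the new rows by $[b]\times[b']$. The new vector $y$ lists the entries of a $\mu b\times b'$ matrix $Y$ and of $\epsilon b\times b'$ matrices $Y_1,\dots,Y_c$. The new vector $z$ lists those of an $\epsilon b\times(b'/D)$ matrix $Z$. For $p$ in class $\gamma$, define the new left side of (3) to be

$$U_pY+LY_\gamma+LZG^T.\tag{4}$$

Each entry of (4) is a sum of at most $(\sigma+1)\rho$ distinct variables. The coefficients of $Z$ form $L\otimes G$, which does not depend on $p$.

Given $(i,i')$ and $w$, take $y,z$ from the old scheme for $i,w$, and put $\zeta=\zeta^{i'}$. Let $Q_\gamma$ be the product of class $\gamma$, and let $z_\gamma=z\bmod Q_\gamma$. Set

$$Y=ye_{i'}^T,\qquad Z_\gamma=\lfloor z_\gamma\zeta^T\rfloor,\qquad Y_\gamma=z_\gamma e_{i'}^T-Z_\gamma G^T.$$

By (2), the entries of $Y_\gamma$ lie in $\{0,\dots,\sigma\}$. By the Chinese remainder theorem, choose $Z$ congruent to $Z_\gamma$ modulo $Q_\gamma$ for every $\gamma$. Modulo $p$, the matrix (4) is then congruent to $(U_py+Lz_\gamma)e_{i'}^T$, and hence to $we_ie_{i'}^T$. ■

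The number of classes does not affect $\rho$, because each prime uses only its own class. Once $\epsilon$ is small, we can afford many classes. This makes $W$ small, which permits a much larger $D$ without making $G$ large.

## 3. Connection to Lattices

The example in Section 2.3 handles one more coin per edge for each additional prime. For the lower bound, we first show that primes above $r^{r/2}$ are invisible to $r$ rows. Choosing a basis separately for each prime is an idea from the sparsification of constraint satisfaction problems (Jansen and Pieterse, 2019; see also Chen et al., 2020).

In this section $r\ge2$ and $\Delta=r^{r/2}$. By Hadamard's inequality, a square binary matrix of order at most $r$ has determinant at most $\Delta$ in absolute value.

**Lemma 5** *Every set $J$ of columns of a binary matrix with $m$ rows has a subset $B$ of size at most $m\pi(\Delta)$ with the following property. For every set $R$ of at most $r$ rows, the restrictions of $B$ and of $J$ to $R$ generate the same lattice.*

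**Proof:** Let $\Lambda$ be the lattice generated by $J$. For each prime $p\le\Delta$, choose at most $m$ columns of $J$ whose images form a basis of $\Lambda/p\Lambda$. Let $B$ be the set of all chosen columns, and let $\Lambda'$ be its lattice. Since $\Lambda'+p\Lambda=\Lambda$, the finitely generated group $\Lambda/\Lambda'$ is finite, of order coprime to every $p\le\Delta$. The same holds for its quotient $\Lambda|_R/\Lambda'|_R$.

Let $h$ be the common rank of the two restricted lattices. If $h=0$, they are equal. Otherwise, choose $h$ independent restricted columns from $B$, and $h$ coordinates on which they form a nonsingular matrix. Projection to these coordinates is injective on $\Lambda|_R$. Thus the index of $\Lambda'|_R$ in $\Lambda|_R$ is at most the absolute determinant of that matrix, and so at most $\Delta$. The index has no prime factor up to $\Delta$, so it equals $1$. ■

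We also use the Steinitz lemma in the form due to Grinberg and Sevast'yanov (1980): vectors in $[-1,1]^r$ with sum zero can be ordered so that all partial sums lie in $[-r,r]^r$. Its use for shortening integer representations follows Eisenbrand and Weismantel (2018).

**Theorem 6** *If a weakly $r$-local $(n,d)$-detecting matrix has $m<n$ rows, where $r\ge2$, then*

$$\frac{dn}{m}\le(4r)^{2r}.$$

**Proof:** Let $a_1,\dots,a_n$ be the columns of the matrix $A$.

*The alphabet.* Suppose that $d>2\Delta$. Since $m<n$, some $a_i$ is a rational combination of the other columns. For any set $R$ of at most $r$ rows, Cramer's rule gives an integer vector $z$ with $A_Rz=0$, $z_i\ne0$ and $\|z\|_\infty\le\Delta$. Let every entry of $x$ equal $\lfloor\Delta\rfloor$. Both $x$ and $x+z$ are admissible, so $R$ does not certify $x_i$. This contradiction proves that $d\le2\Delta$.

*The number of columns.* Put $H=(2r+1)^r$ and $T=2^{r+1}H$, and suppose that $n>T\Delta m$. We remove columns in $T$ rounds. In round $s$, first remove a basis $B_s'$ of the rational span of the remaining columns. Then apply Lemma 5 to the columns still remaining, and remove the resulting set $B_s$. A round removes at most $m(1+\pi(\Delta))\le m\Delta$ columns, so some column $a_i$ survives all rounds.

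For each $s$, write

$$\sum_{j\in B_s}a_j+\sum_{j\in B_s'}c_ja_j=0\tag{5}$$

with rational $c_j$. Let $C_s$ be the set of columns with a nonzero coefficient in (5). Set $x_j=1$ if column $j$ has a negative coefficient in some round, and $x_j=0$ otherwise. In particular, $x_i=0$.

Replacing $x_j$ by $1-x_j$ changes $Ax$ by $\tilde a_j=(1-2x_j)a_j$. By (5), the vectors $\tilde a_j$ for $j\in C_s$ satisfy a linear relation in which all coefficients are positive integers. Their nonnegative integer combinations therefore form a lattice, and this lattice contains the columns in $B_s$.

Fix any set $R$ of at most $r$ rows, and call $\tilde a_j|_R$ the *pattern* of column $j$. There are at most $2^{r+1}$ patterns. Call a pattern *rare* if it occurs in fewer than $H$ of the sets $C_s$. Fewer than $T$ of these sets contain a rare pattern, so some $C_s$ contains none.

By Lemma 5, $-a_i|_R$ is a sum of patterns from this $C_s$, with repetitions allowed. Take a shortest such sum, and append $a_i|_R$ to obtain a sequence with sum zero. This sequence has length at most $H$. Otherwise, in the Steinitz ordering, two nonempty initial segments would have equal sums. The sequence would split into two nonempty parts with sum zero, and the part containing the appended term would contradict minimality.

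None of the patterns used is rare, and the sets $C_1,\dots,C_T$ are disjoint. We can therefore realize the terms of the sum by distinct columns, all different from $i$. Flipping their entries together with $x_i$ preserves $A_Rx$. Thus no set of at most $r$ rows certifies $x_i$, a contradiction.

It follows that $dn/m\le2T\Delta^2=4(4r+2)^rr^r\le(4r)^{2r}$. ■

Suppose that $\log d=o(\log n)$ and $m=O(n\log d/\log n)$, and let $\lambda=\log(d\log n)$. Then $\log(dn/m)\ge(1-o(1))\lambda$, and Theorem 6 gives

$$r\ge\Bigl(\frac12-o(1)\Bigr)\frac{\lambda}{\log\lambda}.\tag{6}$$

The next section meets (1) asymptotically and (6) up to a constant factor with a single matrix.

## 4. Proposed Construction

### 4.1. Spreading Matrices

View a binary matrix as a bipartite graph, with the rows as *points* and the columns as *lines*. Our first spreading matrix comes from a greedy construction of large girth, in the spirit of Erdős and Sachs (1963). Weights on tree neighborhoods are a standard tool in linear programming decoding and compressed sensing (Arora et al., 2009; Dimakis et al., 2012).

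**Lemma 7** *For positive integers $D,t$, there is a $(3,D,2^t)$-spreading matrix with at most $(12D)^{2t+3}$ rows in which every nonzero entry of every $\zeta^i$ is $\pm2^{-j}$ for some integer $0\le j\le t$.*

**Proof:** Start with $v=(12D)^{2t+2}$ lines, and add $Dv$ points one at a time. Join each new point to three lines that have degree less than $6D$ and pairwise distance greater than $4t+2$. This is always possible. More than $v/2$ lines have degree less than $6D$, while at most $2(12D)^{2t+1}\le v/6$ lines lie within distance $4t+2$ of a given line.

The resulting graph has girth greater than $4t+4$, so the ball of radius $2t+2$ around a point $i$ is a tree. Choose one of its three branches. For $0\le j\le t$, let $\zeta^i$ equal $(-1/2)^j$ on the lines of that branch at distance $2j+1$ from $i$, and let it vanish elsewhere. Then $G\zeta^i$ equals $1$ at $i$. It vanishes at the internal points of the branch, since $(-1/2)^j+2(-1/2)^{j+1}=0$. It equals $(-1/2)^t$ at the points of the branch at distance $2t+2$, and it vanishes at all other points. ■

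The leading constant $2$ in the number of tests requires a spreading matrix with only $W^{2+o(1)}$ rows.

**Lemma 8** *Let the integers $g,D$ and the real number $W$ tend to infinity, with $\log D=o(\log g)$ and $\log g=o(\log W)$. There is a $(2g,D,W)$-spreading matrix with $W^{2+o(1)}$ rows. It can be found, together with the vectors $\zeta^i$, by a zero-error randomized algorithm in expected time polynomial in $W$.*

The proof is in Appendix A.

### 4.2. From Weighted Tests to Binary Tests

The next lemma uses the incidence identity of a finite net (Bruck, 1963).

**Lemma 9** *Let $q$ be prime and $1\le S\le q$. There is a $q^2\times(q^2+Sq)$ integer matrix $\Pi$, with $S+1$ nonzero entries per row, such that every vector $ae_u$ with $a\in\{0,\dots,S\}$ equals $\Pi y$ for a binary vector $y$.*

**Proof:** Fix $S$ directions in the plane $\mathbb F_q^2$. Index the coordinates of $y$ by the points and by the $Sq$ lines in these directions. Let $(\Pi y)_u$ be the sum of $y$ over the $S$ lines through $u$, minus $y_u$. To obtain $ae_u$, let $y$ indicate $a$ of the lines through $u$, together with all points on them other than $u$. These lines meet only at $u$, so their contributions cancel at every other point. ■

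Consequently, $q^2$ weighted tests on disjoint pools, with weights in $\{0,\dots,S\}$, can be replaced by $q^2+Sq$ binary tests. An item of weight $a$ in pool $u$ receives the column $y$ above. Each weighted outcome is then a linear combination of $S+1$ new outcomes.

The same identity also encodes a structured family of large weights.

**Lemma 10** *Let $p,t$ be positive integers, and let $K\ge2$ be a power of two. There is a list of $O(t/\log K+K^4)$ integers whose subset sums include every integer of the form*

$$a2^jp+a'2^{j'}+\eta,\tag{7}$$

*where $a,a',j,j'$ are integers, $\eta$ is real, $|a|,|a'|,|\eta|\le K$, and $|j|,|j'|\le t$.*

**Proof:** Let $\mathcal B$ consist of the integers $\pm\lfloor K^lp\rfloor$ and $\pm\lfloor K^l\rfloor$, for integers $|l|\le t/\log K+1$. Write $2^j=2^{j_0}K^l$ with $1\le2^{j_0}<K$. Then $a2^jp$ is within $K^2$ of $a_1\beta_1$, for some $\beta_1\in\mathcal B$ and integer $0\le a_1\le K^2$. The same holds for $a'2^{j'}$. Since $\pm1\in\mathcal B$, every integer (7) is a sum of three terms $a_h\beta_h$, with $\beta_h\in\mathcal B$ and integers $0\le a_h\le3K^2$.

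Choose a prime $q\ge3K^2$ with $|\mathcal B|\le q^2=O(t/\log K+K^4)$. Let $\beta\in\mathbb Z^{q^2}$ list $\mathcal B$, padded with zeros. Take $\Pi$ from Lemma 9 with $S=3K^2$. Each of the three terms equals $\beta^T\Pi y$ for a binary $y$. Three copies of the entries of $\beta^T\Pi$ form the required list. ■

A weighted test whose weights all have the form (7) can now be replaced by one binary test for each member of the list. An item enters the tests that correspond to a subset summing to its weight. The weighted outcome is again a linear combination of the new outcomes.

### 4.3. The Detecting Matrix

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $d=d(n)\ge2$ satisfy $\log d=o(\log n/\log\log n)$, and let $\lambda=\log(d\log n)$. For all large $n$, there is an $r$-local $(n,d)$-detecting matrix with*

$$(2+o(1))\frac{n\log d}{\log n}\ \text{ rows}\qquad\text{and}\qquad r\le\frac{C\lambda}{\log\lambda}.$$

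*It can be built by a zero-error randomized algorithm in expected time polynomial in $n$.*

**Proof:** Let $0<\delta\le1/4$. All estimates in Steps 1–5 are uniform in $\delta$. Put

$$\nu_1=\lceil\log n\rceil,\quad\nu_2=\lceil\log\nu_1\rceil,\quad\nu_3=\lceil\log\nu_2\rceil,\quad g=\lceil\nu_2^{1/20}\rceil,\quad S=2g.$$

Let $K$ be the power of two with $\lambda^{1/5}\le K<2\lambda^{1/5}$.

*Step 1: weights and primes.* As in the constructions of Lindström and Bshouty, we pack several entries into one number using rapidly increasing weights. Let $w_0=1$. Let $w_{h+1}$ be the least number that is at least $dw_h$ and has the form $a2^j$, with integers $1\le a\le K$ and $j\ge0$. Then

$$dw_h\le w_{h+1}\le(1+2/K)dw_h.$$

By induction, $(d-1)\sum_{h<j}w_h<w_j$ for every $j$.

Let $\kappa$ be least with $w_\kappa\ge\log^2n$, and put $P=2w_\kappa$. For digits $x_h\in\{0,\dots,d-1\}$, the sum $\sum_{h<\kappa}w_hx_h$ is less than $P/2$, and the digits can be recovered from it greedily. Also, $\max(d,\log^2n)\le P\le4d\log^2n$, and

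$$\log P=(1+o(1))\kappa\log d=\Theta(\lambda).$$

The assumption on $d$ gives $\nu_2\log P=o(\log n)$.

Let $\mathcal P$ be a set of

$$\ell=\left\lfloor\frac{(1/2-\delta)\log n}{\log P}\right\rfloor$$

primes in $(P/2,P]$. There are enough of them, because this interval contains $\Omega(P/\log P)$ primes. Their product is at most $n^{1/2-\delta}$, and

$$\ell\kappa=\Bigl(\frac12-\delta-o(1)\Bigr)\frac{\log n}{\log d}.\tag{8}$$

*Step 2: the scheme.* Starting from the trivial scheme, apply Theorem 4 three times with the following parameters. Each time, partition $\mathcal P$ as evenly as possible.

| Application | $c$ | $W$ | $D$ | Spreading matrix |
|---|---|---|---|---|
| 1 | $1$ | $n^{1/2-\delta}$ | $\nu_3^3$ | Lemma 8 |
| 2 | $\nu_3^2$ | $P^{\lceil\ell/c\rceil}$ | $\nu_2^2$ | Lemma 7 |
| 3 | $\nu_2^2$ | $P^{\lceil\ell/c\rceil}$ | $\nu_1^2$ | Lemma 7 |

The first spreading matrix has $n^{1-2\delta+o(1)}$ rows. For each of the other two, the logarithm of the number of rows is

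$$O\bigl((\log n/c+\log P)\log D\bigr)=o(\log n).$$

We obtain a scheme with

$$b=n^{1-2\delta+o(1)},\quad\mu=1+\nu_3^{-1}+\nu_3^{-3},\quad\epsilon\le\nu_1^{-2},\quad\rho=16(S+1).$$

In particular, for large $n$,

$$\rho(S+1)=O(\lambda^{1/10}),\qquad\rho(S+1)\le K,\qquad S<P/2.\tag{9}$$

*Step 3: a weighted design.* Let $t=\lceil\log P\rceil$, and let $G$ be the $(3,\nu_1^2,2^t)$-spreading matrix from Lemma 7. It has $b'=n^{o(1)}$ rows. The items are the tuples

$$(i,i',p_0,h)\in[b]\times[b']\times\mathcal P\times\{0,\dots,\kappa-1\}.$$

For such an item, choose $w$ congruent to $w_h$ modulo $p_0$ and to $0$ modulo the other primes of $\mathcal P$. Take $y,z$ satisfying (3) for $i,w$, and let $\zeta=\zeta^{i'}$. For each $p\in\mathcal P$, put $z_p=z\bmod p$ and $Z_p=\lfloor z_p\zeta^T\rfloor$. The column of the item lists the entries of

$$Y=ye_{i'}^T,\qquad Y_p=z_pe_{i'}^T-Z_pG^T,\qquad F_p=LZ_p\qquad(p\in\mathcal P).$$

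Unlike in Theorem 4, we record $LZ_p$ in place of $Z_p$.

Call the rows coming from $Y$ and the $Y_p$ *small*. By (2), their weights lie in $\{0,\dots,S\}$. There are $(\mu+\ell\epsilon)bb'=(1+o(1))bb'$ of them. Call the remaining $\ell bb'/\nu_1^2$ rows *large*.

For every item and every $p$,

$$U_pY+LY_p+F_pG^T=(U_py+Lz_p)e_{i'}^T\equiv we_ie_{i'}^T\pmod p.$$

Let $\widehat Y,\widehat Y_p,\widehat F_p$ be the corresponding arrays of outcomes for an input $x$. By linearity,

$$\bigl(U_p\widehat Y+L\widehat Y_p+\widehat F_pG^T\bigr)_{i,i'}\equiv\sum_{h<\kappa}w_hx_{(i,i',p,h)}\pmod p.\tag{10}$$

The sum on the right lies in $[0,p)$, so (10) determines all of its digits. The left side uses a fixed set of at most $\rho$ small rows and three large rows.

*Step 4: the large rows.* We claim that every entry of $F_p$, for every item, has the form (7). Let $\omega=w\bmod p$, which is $0$ or $w_h$. Over the integers,

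$$U_py+Lz_p=\omega e_i+p\theta$$

for an integer vector $\theta$. The entries of the left side lie in $[0,\rho p)$, and $0\le\omega<p$. Hence $0\le\theta_u\le\rho\le K$ for every $u$.

The entry $(F_p)_{u,j}$ is a sum of at most $\rho$ floors, so it is within $\rho$ of $(Lz_p)_u\zeta_j$. Moreover, $0\le(U_py)_u\le\rho S$ and $|\zeta_j|\le1$. Therefore

$$\bigl|(F_p)_{u,j}-\theta_up\zeta_j-\omega(e_i)_u\zeta_j\bigr|\le\rho(S+1)\le K.$$

By Lemma 7, $\zeta_j$ is zero or a signed power of two with exponent in $[-t,0]$. By Step 1, $\omega=a2^l$ with $0\le a\le K$ and $0\le l\le t$. This proves the claim.

Lemma 10 replaces each large row by $O(t/\log K+K^4)=O(\lambda/\log\lambda)$ binary rows. Since $\ell\lambda=O(\log n)$, this produces $o(bb')$ rows in total.

*Step 5: the small rows.* Choose a prime $q\in[S^2,2S^2]$, and take $q^2$ copies of the design on disjoint sets of items. Using Lemma 9, replace the $q^2$ copies of each small row by $q^2+Sq$ binary rows. The matrix is now binary. It has $(1+o(1))q^2bb'$ rows and

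$$n_0=q^2bb'\ell\kappa=n^{1-2\delta+o(1)}$$

columns. By (9), evaluating (10) requires at most

$$\rho(S+1)+3\cdot O(\lambda/\log\lambda)=O(\lambda/\log\lambda)$$

outcomes, with an absolute implied constant.

*Step 6: the number of tests.* Place $\lceil n/n_0\rceil$ copies of this matrix on the diagonal, and delete the surplus columns. Locality is preserved. For fixed $\delta$ we have $n_0=o(n)$, so by (8) the number of rows is

$$\frac{(1+o(1))n}{\ell\kappa}=\Bigl(\frac{2}{1-2\delta}+o(1)\Bigr)\frac{n\log d}{\log n}.$$

Carry out the construction for $\delta=1/4,1/5,\dots,1/\nu_1$, and keep the matrix with the fewest rows. This gives the leading constant $2$. Apart from the use of Lemma 8, every step is deterministic and takes polynomial time. ■

Together with (6), Theorem 11 determines the best locality of an asymptotically optimal detecting matrix up to a constant factor. It also gives the trade-off at smaller localities.

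**Corollary 12** *Let $m(n,r)$ be the least number of rows of an $r$-local $(n,2)$-detecting matrix. There are constants $c>0$ and $r_0$ such that, as $n\to\infty$, uniformly in $r\ge r_0$,*

$$\min\Bigl\{r^{cr},\bigl(\tfrac12-o(1)\bigr)\log n\Bigr\}\le\frac{n}{m(n,r)}\le\min\Bigl\{(4r)^{2r},\bigl(\tfrac12+o(1)\bigr)\log n\Bigr\}.$$

**Proof:** The upper bounds follow from Theorem 6 and (1). For the lower bound, let $c=1/(2C)$ and $n_r=\lceil2^{8r^{cr}}\rceil$. At length $n_r$ we have $\lambda/\log\lambda=(c+o(1))r$ as $r\to\infty$. Hence, for large $r$, Theorem 11 gives locality at most $r$ at all large lengths up to $n_r$. This settles the case $n\le n_r$.

If $n>n_r$, use $\lceil n/n_r\rceil\le2n/n_r$ copies of the matrix of length $n_r$, and delete the surplus columns. Each copy has at most $4n_r/\log n_r$ rows, so the total is at most $8n/\log n_r\le n/r^{cr}$. ■

We now return to the design $A\otimes B$. Let the columns of $X$ be the $n_1$ blocks of a binary vector, each containing at most $d-1$ ones. The outcomes of $I\otimes B$ are the entries of $BX$, which are less than $d$. The outcomes of $A\otimes B$ are the entries of $BXA^T$. If $A$ is an $r$-local $(n_1,d)$-detecting matrix, each of the former is therefore a function of $r$ of the latter.

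For $k$ defectives, Soleymani and Javidi (2024) take $n_1=k/\ln k$ and $d=\Theta(\log k)$. Substituting the matrix of Theorem 11 preserves their number of tests up to a factor $1+o(1)$. Whenever no block exceeds its bound, each inner outcome of each block can then be computed from $O(\log\log k/\log\log\log k)$ tests.

## 5. Conclusion

With $(2+o(1))n/\log n$ weighings, every coin can be determined from its own fixed set of $O(\log\log n/\log\log\log n)$ outcomes. No error-free design with $O(n/\log n)$ weighings improves this order, even if its outcomes are read adaptively. In both directions the scale is set by the determinants of small binary matrices, whose prime factors govern how often an outcome can be reused.

The construction is asymptotic, and its lower-order terms decay too slowly for practical use. We have not determined the leading constant of the optimal locality. It also remains open whether Theorem 11 extends to all alphabets with $\log d=o(\log n)$.

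## Appendix A. Proof of Lemma 8

**Proof:** We use a random graph in which short cycles may occur, but few non-backtracking walks join any two points. Put

$$s=D,\qquad t=\left\lceil\frac{\log W}{\log(g/(4s^2))}\right\rceil,\qquad N=(s+1)(t+1),$$

$$v=\left\lceil\bigl(2N^{2s+2}(64g^2D)^N\bigr)^{1/(s-1)}\right\rceil,\qquad b=2gDv.$$

The assumptions give $t\to\infty$ and $t\log g=(1+o(1))\log W$. Hence

$$\log v=\frac{s+1}{s-1}\bigl((t+1)\log(64g^2D)+2\log N\bigr)+O(1)=(2+o(1))\log W,$$

and $b=W^{2+o(1)}$.

Take $b$ points and $2g$ classes of $v$ lines each. Join every point to one uniformly random line in every class, independently. The incidence matrix $G$ has $b/D$ columns and $2g$ ones per row.

*Small subgraphs.* The *cycle rank* of a connected graph is $|E|-|V|+1$. We count connected subgraphs of cycle rank $s$ with $a\le N$ points and $a'\le N$ lines. There are at most $4^{a+a'}$ shapes for a spanning tree rooted at a point, and at most $N^{2s}$ choices of the other edges. There are at most $b^a(2gv)^{a'}$ placements of the vertices. Each placement is present with probability at most $v^{-(a+a'-1+s)}$. Summing over $a,a'$, the expected number of these subgraphs is at most

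$$N^{2s+2}(64g^2D)^Nv^{1-s}\le\frac12.$$

A connected graph of larger cycle rank has a connected spanning subgraph of cycle rank $s$. So, with probability at least $1/2$, every connected subgraph with at most $N$ points and at most $N$ lines has cycle rank less than $s$. Assume this from now on.

*Walks.* Fix points $i,u$, and let $\Gamma$ be the union of all non-backtracking walks of length $2t$ from $i$ to $u$, assuming that one exists. Build $\Gamma$ from one such walk by repeatedly adding a walk that contains a new edge.

In each addition, every new vertex meets at least two new edges, and some new edge meets an old vertex. Thus there are more new edges than new vertices, and the cycle rank increases. If $\Gamma$ had cycle rank at least $s$, a union of at most $s+1$ walks would already have cycle rank at least $s$. Such a union has at most $N$ points and at most $N$ lines, contrary to our assumption.

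It follows that the sum of $\deg-2$ over the vertices of $\Gamma$ is at most $2s-4$. Only $i$ and $u$ can have degree $1$, so every degree is at most $2s$. There are therefore at most $(2s)^{2t}$ non-backtracking walks of length $2t$ from $i$ to $u$.

*Spreading.* Write $G=[G_1\mid G_2]$, with $g$ classes in each part, and put $M_j=G_jG_j^T-gI$. This matrix has zero diagonal and counts paths of length two through the lines of part $j$. Multiplication by

$$-M_j/g=I-G_jG_j^T/g$$

changes a rational vector by an explicit element of the rational column space of $G$. Applying these two maps alternately to $e_i$, for $t$ steps in total, gives

$$e_i-G\zeta^i=(-1/g)^t(\cdots M_1M_2M_1)e_i$$

for an explicit rational vector $\zeta^i$.

The entries of the alternating product count walks of length $2t$ in which consecutive points differ and consecutive lines belong to different parts. These walks are non-backtracking. Hence

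$$\|e_i-G\zeta^i\|_\infty\le(4s^2/g)^t\le1/W.$$

The vectors $\zeta^i$ can be computed, and this inequality checked for every $i$, in polynomial time. Resampling until the check succeeds takes at most two trials in expectation. ■
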